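\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Cs}{\sum C_j}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\Cstar}{C_{\max}^{*}}
\newcommand{\Copt}{C^{\mathrm{OPT}}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Lower bounds for coupled task scheduling minimizing both the makespan and the sum of completion times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the trade-off between the makespan and the sum of completion times for $n$ coupled tasks with exact delays on a single machine.
We construct instances with one common delay in which every schedule minimizing the sum has a makespan of $\Omega(\log n/\log\log n)$ times the optimum, and we prove a matching upper bound for arbitrary delays.
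If the makespan may exceed its optimum by a factor $\rho$, then the best factor that can be guaranteed for the sum is $1+\rho^{-\Theta(\rho)}$ as $\rho\to\infty$, both for a common delay and for arbitrary delays.
For arbitrary delays and $1<\rho\le 4/3$, it is exactly $1/(1-e^{1-\rho})$.
These results concern the existence of schedules, so the lower bounds apply to all algorithms, whatever their running time.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the coupled task problem (CTP), every job uses a single machine twice, and the time between the two uses is prescribed exactly.
The model goes back to Shapiro~\cite{shapiro} and describes, for instance, a radar that sends a pulse and later listens for its echo.

Fischer and Gy\"orgyi~\cite{fg} started the study of bi-objective approximation for CTP.
For eight variants, they compute one schedule that approximates both the makespan and the sum of completion times, with factors between $3$ and $6.5$.
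When all jobs have the same delay, both of their factors are $6$.
We ask how far such guarantees can be improved if running time is no obstacle.
In particular, can the factor for the sum be brought down to $1$ while the factor for the makespan stays constant?
This is possible for six of the eight variants.
We show that it is impossible for the variant with a common delay, and we determine the order of magnitude of the loss.

Formally, each job $j\in\{1,\dots,n\}$ has task lengths $a_j,b_j>0$ and a delay $L_j\ge0$.
A schedule assigns starting times $S_j\ge 0$.
The completion time of $j$ is $C_j=S_j+a_j+L_j+b_j$, its first task occupies $[S_j,S_j+a_j)$, and its second task occupies $[C_j-b_j,C_j)$.
These $2n$ intervals must be pairwise disjoint.
The \emph{span} of $j$ is $[S_j,C_j)$, and the \emph{load} of a set $Y$ of jobs is $P(Y)=\sum_{j\in Y}(a_j+b_j)$.
We write $\Cstar$ for the minimum makespan and $\Copt$ for the minimum sum of completion times, and we call a schedule \emph{sum-optimal} if it attains $\Copt$.
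As in~\cite{fg}, variants are named by their job characteristics.
Thus $(a_j,L_j,b_j)$ is the general problem, $(a_j,L,b_j)$ has a fixed delay, and a repeated $p_j$ marks quantities that are equal within each job.

A \emph{$(\rho_1,\rho_2)$-schedule} has $\Cmax\le\rho_1\Cstar$ and $\Cs\le\rho_2\Copt$.
Let $f(\rho)$ be the infimum of all $\rho_2$ such that every instance of $(a_j,L_j,b_j)$ has a $(\rho,\rho_2)$-schedule.
Define $f_L(\rho)$ in the same way for $(a_j,L,b_j)$.
Both functions are non-increasing, and $f_L\le f$.
Our main results are the following.
\begin{itemize}
\item The smallest $\rho$ such that every instance with at most $n$ jobs has a $(\rho,1)$-schedule is $\Theta(\log n/\log\log n)$, both for $(a_j,L,b_j)$ and for $(a_j,L_j,b_j)$.
\item Both $f_L(\rho)$ and $f(\rho)$ are $1+\rho^{-\Theta(\rho)}$ as $\rho\to\infty$.
\item We have $f(1+\delta)=1/(1-e^{-\delta})$ for $0<\delta\le1/3$, and $1/\delta\le f_L(1+\delta)\le 1+1/\delta$ for $0<\delta<1/2$. In this item, the upper bounds are known~\cite{arsy,sw} and the lower bounds are new.
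\end{itemize}

Section~\ref{sec:lit} reviews earlier work.
Section~\ref{sec:lower} contains the constructions, and Section~\ref{sec:upper} the upper bounds.
We combine them in Section~\ref{sec:bi} and list open questions in Section~\ref{sec:concl}.

\section{Literature review}\label{sec:lit}

Most work on CTP concerns the makespan; see the survey of Khatami et al.~\cite{khatami}.
Orman and Potts~\cite{op} classified the complexity of many variants.
Ageev and Kononov~\cite{ak} gave a $3.5$-approximation for the general problem and proved that a factor $2-\varepsilon$ is $\mathcal{NP}$-hard to achieve.
Ageev and Ivanov~\cite{ai16,ai20} developed approximation algorithms for fixed delays.
For the sum of completion times, complexity results are due to Chen and Zhang~\cite{cz} and Kubiak~\cite{kubiak}, and constant-factor approximations to Fischer and Gy\"orgyi~\cite{fg}.

The bi-objective results of~\cite{fg} rest on a method of Stein and Wein~\cite{sw}: cut off a schedule that is good for the sum, and append a short schedule for the remaining jobs.
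The method applies whenever deleting jobs and concatenating schedules preserve feasibility, as they do in CTP.
Started from optimal schedules, it gives $f(1+\delta)\le1+1/\delta$ for all $\delta>0$.
Aslam et al.\ sharpened the analysis in the same general setting.
For CTP, their theorem reads as follows.

\begin{proposition}[Aslam, Rasala, Stein and Young~\cite{arsy}, Theorem~1]\label{prop:arsy}
For $0<\delta\le1$, every instance has a $\bigl(1+\delta,\,1/(1-e^{-\delta})\bigr)$-schedule.
In particular, every instance has a $(1.806,1.806)$-schedule.
\end{proposition}

Rasala et al.~\cite{rstu} proved lower bounds for existence theorems of this kind in other models, including a single machine with release dates.
In Section~\ref{sec:short} we borrow from~\cite{arsy,rstu} the idea of playing one long job against an exponentially decaying population of short jobs.
What we add there is a way to enforce this conflict with coupled tasks, without weights or release dates.
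The construction of Section~\ref{sec:fixed} is of a different kind.
It uses the classical principle that a maximizer of a Lagrangian is optimal for the constraint values that it attains (Everett~\cite{everett}).
Apart from hardness results for a single objective, we know of no earlier lower bounds for bi-objective CTP.

\section{Lower bound results}\label{sec:lower}

Section~\ref{sec:fixed} treats schedules whose sum is nearly optimal, and Section~\ref{sec:short} treats schedules whose makespan is nearly optimal.
All instances have rational data and can be scaled to integers.

\subsection{CTP with fixed delay times}\label{sec:fixed}

In this section $L=1$, and $k\ge4$ is an integer.
We call $[r,r+1)$ \emph{round $r$}, for $r=0,1,\dots$.
Our aim is an instance of constant load whose sum-optimal schedules last about $k$ rounds.

The jobs come in levels of increasing length.
Away from the ends of the rounds, jobs of level $i$ start in round $i$.
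Their second tasks form a comb in round $i+1$.
This comb has little load, but its teeth are too close for the jobs of higher levels, except at a few openings.
Level $i+1$ uses these openings and so forms the next comb.
Two further kinds of jobs, fillers and base jobs, occupy rounds $0$ to $2$ and create the first comb.
We do not prescribe how many jobs of each kind there are; an auxiliary maximization problem chooses these numbers.

\paragraph{Packings.}
The \emph{pivot} of a scheduled job is $t_j=S_j+a_j$, and its \emph{trace} is the interval $[t_j-a_j,t_j+b_j)$.
The first task is the part of the trace before the pivot, and the second task is the rest of the trace shifted by $1$.
A \emph{type} consists of task lengths $a,b$ and a \emph{threshold} $\tau$.
A job of this type with pivot $t$ has \emph{profit} $\tau-t$.
A \emph{packing} is a feasible schedule of finitely many jobs of the types in Table~\ref{tab:types}, with any number of jobs of each type.
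We write $w(\pi)$ for the total profit of a packing $\pi$.

\paragraph{Cells.}
Put
\[
X=1-\frac1k,\qquad c=6k^3,\qquad m=4ck,\qquad g_i=\frac{1}{k\,m^{k-1-i}}\quad(2\le i\le k-1),
\]
and let $N=1/g_2$ and $u=N^{-5}$.
Note that $N\ge km=24k^5$.
The \emph{$i$-cells} are the intervals $[(h-1)g_i,hg_i)$ with \emph{index} $h=1,\dots,X/g_i$.
They partition $[0,X)$, and each $(i+1)$-cell consists of $m$ $i$-cells.
We mark cells for $i=k-1,k-2,\dots,2$ in turn.
An $i$-cell is \emph{marked} if its index is divisible by $k$ and it does not lie in a marked $(i+1)$-cell; the second condition is void for $i=k-1$.

\paragraph{Types.}
For $3\le i\le k-1$, let $p_i=2kg_{i-1}$.
Then $g_i=2cp_i$, so $c$ traces of length $2p_i$ fit end to end into an $i$-cell.

Let $I_h$ be the $2$-cell with index $h$, and let $s_h=(N+h)u$.
Thus $Nu<s_h\le(2N-1)u$.
Set $s(x)=s_h$ for $x\in I_h$, and
\[
\Pi(x)=\int_x^X\frac{dy}{s(y)}\qquad(0\le x\le X).
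\]
This function is decreasing and convex, and $0\le\Pi\le1/(Nu)$.
Let $\ell_h(x)=(z_h-x)/s_h$ be the affine function that agrees with $\Pi$ on $I_h$; this defines $z_h$.
By convexity, $\ell_h\le\Pi$ on $[0,X]$, and hence $z_h\le X$.

\begin{table}[ht]
\centering
\begin{tabular}{l|lll}
type & $a$ & $b$ & threshold $\tau$\\ \hline
filler & $u$ & $u/2$ & $1$\\
base type $h$, if $I_h$ is unmarked & $u/2$ & $s_h$ & $1+z_h-s_h/2\le2$\\
base type $h$, if $I_h$ is marked & $s_h$ & $u/2$ & $2+z_h+s_h/2\le3$\\
level $i$, for $3\le i\le k-1$ & $p_i$ & $p_i$ & $i+1$
\end{tabular}
\caption{The job types. Each has delay $1$ and satisfies $u\le a+b\le1/k$.}\label{tab:types}
\end{table}

The task of length $s_h$ is the \emph{long task} of a job of base type $h$.
If it occupies $2+[x,x+s_h)$, then in both the marked and the unmarked case the profit of the job is
\begin{equation}\label{eq:profit}
z_h-x-\frac{s_h}{2}=\int_x^{x+s_h}\ell_h(y)\,dy .
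\end{equation}

\paragraph{The instance.}
Deleting a job of negative profit improves a packing.
Packings without such jobs lie in $[0,k+2)$ and have a bounded number of jobs, so by compactness there is a packing of maximum profit.
Fix one and call it $\sigma$.
\emph{Our instance consists of the jobs of $\sigma$.}
The thresholds are not part of the instance.
Every job of $\sigma$ has profit between $0$ and $k$.

Let $I=[y,z)\subseteq[0,X)$.
A job is \emph{inside $I$} if its trace is contained in $r+I$ for some integer $r$.
Such a job starts in round $r$, its first task lies in $r+I$, and its second task lies in $r+1+I$.
Let $\sigma_I$ be the part of $\sigma$ formed by the jobs inside $I$.
We will often use that a job of $\sigma_I$ that starts in round $r$ has threshold greater than $r$.
The first lemma says that $\sigma$ is nearly optimal inside every interval.

\begin{lemma}\label{lem:exchange}
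If all jobs of a packing $\pi$ are inside $I$, then $w(\pi)\le w(\sigma_I)+5k^2$.
\end{lemma}

\begin{proof}
A point $x$ lies in at most two traces of $\sigma$, because at most one first task contains $x$ and at most one second task contains $x+1$.
All traces lie in $[0,k+1)$.
Hence at most $4(k+1)$ traces contain a point of $\{y,z\}+\Z$, and their jobs have total profit at most $4k(k+1)\le5k^2$.
Delete these jobs and those of $\sigma_I$.
The remaining traces, and therefore the remaining tasks, are disjoint from $I+\Z$.
So we can add $\pi$, and the claim follows from the maximality of $\sigma$.
\end{proof}

\begin{lemma}\label{lem:filler}
No task of $\sigma$ of length at least $Nu$ is contained in $[0,X)$ or in $1+[0,X)$.
Consequently, every base job of $\sigma$ inside $[0,X)$ has its long task in round~$2$.
\end{lemma}

\begin{proof}
Such a task would contain $I$ or $1+I$ for an interval $I\subseteq[0,X)$ of length $Nu$.
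Only fillers are short enough to be inside $I$.
A filler of $\sigma_I$ starts in round $0$ and has tasks in both $I$ and $1+I$.
Thus $\sigma_I$ is empty.
However, $c$ filler traces fit end to end into $I$, as $3c/2\le N$.
Each of these fillers has profit at least $1-X=1/k$, which gives a total of at least $6k^2$ and contradicts Lemma~\ref{lem:exchange}.
The second statement follows because the thresholds exclude long tasks after round $2$.
\end{proof}

If $I=[y,z)$ is a union of consecutive $2$-cells, then $y$ and $z$ are multiples of $u$.
In this case, let $F(I)$ be the total profit of fillers with pivots $y+u,y+2u,\dots,z-u$.

\begin{lemma}\label{lem:reference}
Let $I=[y,z)$ be a union of consecutive $2$-cells.
\begin{enumerate}[(i)]
\item The fillers of $\sigma_I$ have total profit at most $F(I)$, and its base jobs have total profit at most $\int_I\Pi$.
\item There is a packing inside $I$ with profit at least $F(I)+\int_I\Pi-4$. If $I$ contains no marked $2$-cell, this packing ends by time $3$.
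\end{enumerate}
\end{lemma}

\begin{proof}
(i) The $q$-th filler of $\sigma_I$ has its pivot in $[y+qu,z)$, and all terms of $F(I)$ are positive.
This gives the first bound.
By Lemma~\ref{lem:filler}, the long tasks of the base jobs are disjoint subintervals of $2+I$.
The second bound now follows from~\eqref{eq:profit}, $\ell_h\le\Pi$ and $\Pi\ge0$.

(ii) Take the fillers that define $F(I)$, and set $x=y+u$.
While $x\le z-2Nu$, choose $h$ with $x\in I_h$, add a job of base type $h$ with long task $2+[x,x+s_h)$, and increase $x$ by $s_h$.

All these jobs are inside $I$, and $x$ is always a multiple of $u$.
Divide round $1$ into intervals of length $u$.
The second tasks of the fillers occupy left halves of these intervals, and the first tasks of the unmarked base types occupy distinct right halves.
The second tasks of the marked base types are pairwise disjoint and are the only tasks after round $2$.
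So we have a packing, and it ends by time $3$ if no marked type is used.

By~\eqref{eq:profit}, the base job placed at $x$ has profit
\[
s_h\Pi(x)-\frac{s_h}{2}\ge\int_x^{x+s_h}\Pi-\frac{s_h}{2}.
\]
The terms $s_h/2$ add up to less than $1$.
The part of $2+I$ not covered by long tasks has length at most $3Nu$, and $\Pi\le1/(Nu)$.
So the base jobs have total profit at least $\int_I\Pi-4$.
\end{proof}

The next lemma shows that every base type appears in its own cell.
This transfers the marking of the $2$-cells to round $3$.

\begin{lemma}\label{lem:base}
For every $2$-cell $I=I_h$, the packing $\sigma_I$ has a task in $2+I$.
If $I$ is marked, it also has a task in $3+I$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:filler}, it suffices to show that $\sigma_I$ contains a job of base type $h$.
Suppose that it does not.
Let $d(x)$ be the distance from $x\in I$ to the nearer endpoint of $I$, and let $\Delta=1/(4N^2u)$.
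The functions $\ell_h$ and $\ell_h-\ell_{h'}$, for $h'\ne h$, are affine and non-negative on $I$.
Their slopes have absolute value at least $\Delta$, because $1/s_h\ge\Delta$ and $|1/s_h-1/s_{h'}|\ge u/(s_hs_{h'})\ge\Delta$.
So each of them is at least $\Delta d$ on $I$.
As $\Pi=\ell_h$ on $I$, this means that
\[
\max\{0,\ell_{h'}(x)\}\le\Pi(x)-\Delta d(x)\qquad(x\in I,\ h'\ne h).
\]
Since $p_3>g_2$, the packing $\sigma_I$ consists of fillers and base jobs.
Using~\eqref{eq:profit}, Lemma~\ref{lem:reference}(i) and $\int_I d=1/(4N^2)$, we obtain
\[
w(\sigma_I)\le F(I)+\int_I(\Pi-\Delta d)=F(I)+\int_I\Pi-\frac{N}{16}.
\]
As $N/16>5k^2+4$, this contradicts Lemmas~\ref{lem:exchange} and~\ref{lem:reference}(ii).
\end{proof}

We now follow the pattern from one round to the next.

\begin{lemma}\label{lem:tower}
The following statements hold for $3\le i\le k-1$.
\begin{enumerate}
\item[$(A_i)$] If a level-$i$ job of $\sigma$ is inside $[0,X)$, then it starts in round $i$, and its first task meets $i+I$ for some marked $i$-cell $I$.
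\item[$(B_i)$] For every marked $i$-cell $I$, the packing $\sigma_I$ has a task in $i+1+I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement $(B_2)$ is also true, by Lemma~\ref{lem:base}.
We prove $(A_3),(B_3),(A_4),(B_4),\dots$ in this order.

For $(A_i)$, let $r+T$ be the first task of the job, where $T\subseteq[0,X)$ has length $2kg_{i-1}$.
The threshold gives $r\le i$, and Lemma~\ref{lem:filler} gives $r\ge2$.
If $I\subseteq T$ is a cell, then our job does not belong to $\sigma_I$, so $\sigma_I$ has no task in $r+I$.
As $T$ contains a $2$-cell, Lemma~\ref{lem:base} excludes $r=2$.
Hence $3\le r\le i$, and by $(B_{r-1})$ the interval $T$ contains no marked $(r-1)$-cell.

If $r<i$, then $T$ contains two consecutive $r$-cells.
One of them is unmarked, and it contains a marked $(r-1)$-cell because $m\ge k$.
This is impossible, so $r=i$.
Now $T$ contains $k$ consecutive $(i-1)$-cells, one of which has an index divisible by $k$.
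This cell is unmarked, so it lies in a marked $i$-cell.
This proves $(A_i)$.

For $(B_i)$, let $I$ be a marked $i$-cell.
By $(A_i)$, it suffices to show that $\sigma_I$ contains a job of level $i$.
Suppose that it does not.
Jobs of higher levels are too long to be inside $I$.
We claim that there is a packing $\pi$ inside $I$ that ends by time $i$ and has $w(\pi)\ge w(\sigma_I)-4$.
Recall that $I$ contains no marked $(i-1)$-cell.
\begin{itemize}
\item If $i=3$, then $\sigma_I$ consists of fillers and base jobs, and Lemma~\ref{lem:reference} provides $\pi$.
\item If $i\ge4$, then $\sigma_I$ has no job of level $i-1$, by $(A_{i-1})$. So all its thresholds are at most $i-1$, and its jobs start in round $i-2$ or earlier. We take $\pi=\sigma_I$.
\end{itemize}
Add to $\pi$ exactly $c$ jobs of level $i$, with traces placed end to end in $i+I$.
Each has profit at least $1/k$.
The result is a packing inside $I$ with profit at least $w(\sigma_I)-4+6k^2>w(\sigma_I)+5k^2$, contrary to Lemma~\ref{lem:exchange}.
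\end{proof}

\begin{lemma}\label{lem:load}
The instance has load at most $14$, and $\Cstar\le38$.
\end{lemma}

\begin{proof}
In $\sigma$, all fillers and base jobs complete by time $5$, so their load is at most~$5$.

Consider the level-$i$ jobs inside $[0,X)$.
There are at most $1/(kg_i)$ marked $i$-cells.
By $(A_i)$, the first tasks of these jobs are covered by that many intervals of length $g_i+2p_i\le2g_i$.
So these jobs have load at most $4/k$, and the sum over all levels is at most $4$.

Every other job has a trace of length at most $1/k$ that meets $[X,1)+\Z$.
Its tasks therefore lie in $([-2/k,1/k)+\Z)\cap[0,k+2)$.
This set has measure $3(k+2)/k\le5$.
The total load is thus at most $14$.

Since $a_j+b_j\le1/4$ for all $j$, we can greedily split the jobs into groups of load at most $1$ such that all groups but the last have load above $3/4$.
There are at most $19$ groups.
Placing the traces of a group end to end in $[0,1)$ gives a feasible schedule of length at most $2$.
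We concatenate these schedules.
\end{proof}

\begin{theorem}\label{thm:main}
For every integer $k\ge4$, there is an instance of $(a_j,L,b_j)$ with $L=1$, $n\le k^{35k}$, $\Copt\le k^{35k}$ and $\Cstar\le38$ in which every schedule with $\Cmax\le k-2$ has $\Cs\ge\Copt+1$.
\end{theorem}

\begin{proof}
Take the instance above.
Every job has load at least $u$, so $n\le14N^5$ by Lemma~\ref{lem:load}.
From $m=24k^4\le k^7$ we get $N\le k^{7k-20}$.
Hence $\Copt\le(k+2)n\le k^{35k}$.

Let $\sigma'$ be a schedule of the instance with makespan at most $k-2$, and view it as a packing.
We can add a job of level $k-1$ with pivot $k-1$, which has profit $1$.
Therefore $w(\sigma')\le w(\sigma)-1$.
In every schedule of the instance,
\[
\Cs=\sum_j(\tau_j+1+b_j)-w ,
\]
where $w$ is its profit and $\tau_j$ is the threshold of job $j$.
The sum on the right does not depend on the schedule.
So the total completion time of $\sigma'$ exceeds that of $\sigma$ by at least $1$.
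\end{proof}

\subsection{CTP with a nearly optimal makespan}\label{sec:short}

We turn to the other end of the trade-off.
Here a few long tasks act like one job of length $1$ that cannot be interrupted.
Between them, there is room for the first tasks of many small jobs, but not for any of their second tasks.

\begin{theorem}\label{thm:short}
\begin{enumerate}[(i)]
\item For $0<\delta\le1/3$, we have $f(1+\delta)\ge1/(1-e^{-\delta})$.
\item For $0<\delta<1$, we have $f(1+\delta)\ge1/(\delta-\delta^2/4)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), fix an integer $h\ge1$ and a rational $r$ with $\delta<r\le h/(3h-1)$.
For (ii), fix $h=2$ and a rational $r$ with $\delta<r<1$.
Let $d=r/h$.

There are $M$ \emph{small} jobs, divided into groups $1,\dots,h$.
For $l=0,\dots,h-1$, exactly $M(1-d)^l$ of them belong to groups with index greater than $l$.
We let $M$ tend to infinity through values for which these numbers are integers.
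Every small job has a first task of length $\eta=M^{-3}$ and a second task of length $\mu=3M\eta$.
Let $A_l$ be the sequence of the first tasks of group $l$, and let $Z$ be the sequence of the second tasks of all small jobs, each in an arbitrary order.

We add a few \emph{large} jobs.
All delays are defined by requiring that the following sequence, run without idle time, is a feasible schedule.
In case (i), the large jobs are $0,\dots,h$, with $a_0=\dots=a_h=\eta$, $b_0=1-r$ and $b_1=\dots=b_h=d$, and the sequence is
\[
a_0,\ a_1,\ \dots,\ a_h,\ b_0,\ A_h,\ b_1,\ A_{h-1},\ b_2,\ \dots,\ A_1,\ b_h,\ Z .
\]
In case (ii), the large jobs are $0$ and $1$, with $a_0=1-r$, $b_0=\mu$ and $a_1=b_1=d$, and the sequence is
\[
a_0,\ A_2,\ a_1,\ A_1,\ b_1,\ b_0,\ Z .
\]
In both cases there is a \emph{main task} of length $1-r$, which belongs to job $0$, and there are $h$ further tasks of length $d$.
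We call these $h+1$ tasks \emph{long}; their total length is $1$.
The delays in group $l$ lie between $ld$ and $ld+o(1)$.
Moreover, $\Cstar\le1+o(1)$, so $(1+\delta)\Cstar<1+r$ for large $M$.

Consider a schedule with $\Cmax<1+r$, and let its main task start at time $s$.
We claim that all long tasks lie in $W=[s,s+1+2M\eta]$.

In case (i), the span of a large job $i\ge1$ has length at least $1-r+d$, and $(1-r+d)+(1-r)\ge1+r$ by the choice of $r$.
So this span cannot be disjoint from the main task, which must then lie in the delay of $i$.
Hence $b_i$ starts after $s$ and ends by $s+L_i+b_i\le s+1+(M+h)\eta$.

In case (ii), the spans of jobs $0$ and $1$ have lengths at least $1$ and $r$, so they overlap.
Since $L_1\le M\eta$, no task of job $0$ fits into the delay of job $1$.
So job $1$ lies in the delay of job $0$, which ends at $s+1+M\eta$.
This proves the claim.

The interval $W$ begins with the main task, and the long tasks leave only $2M\eta<\mu$ of it free.
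So every small job completes either by time $s$ or after time $s+1$.
The claim also gives $s+1\le\Cmax$, and thus $q=\lfloor s/d\rfloor\le h-1$.
A job of group $l\le q$ completes no earlier than $ld$.
A job of group $l>q$ cannot complete by time $s$, so it completes after $qd+1$.
Therefore
\[
\Cs\ge M\Bigl(d\sum_{l=0}^{q-1}(1-d)^l+(1-d)^q\Bigr)=M .
\]

To bound $\Copt$, start the small jobs at times $0,\mu,2\mu,\dots$ in non-decreasing order of their delays.
Their first tasks end by $M\mu<d$.
Their second tasks start after $d$ and at least $\mu$ apart, so the schedule is feasible.
Group $l$ completes by $ld+o(1)$.
Append the large jobs, placed as in the defining sequence; they complete by time $3$.
This gives
\[
\Copt\le Md\sum_{l=0}^{h-1}(1-d)^l+o(M)=M\bigl(1-(1-d)^h\bigr)+o(M).
\]
Letting $M\to\infty$ and then $r\to\delta$, we get $f(1+\delta)\ge1/(1-(1-\delta/h)^h)$.
For $h=2$ this is (ii), and letting $h\to\infty$ gives (i).
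\end{proof}

For fixed delays, a simpler instance gives the same leading term.

\begin{theorem}\label{thm:shortL}
For $0<\delta<1/2$, we have $f_L(1+\delta)\ge1/\delta$.
\end{theorem}

\begin{proof}
Fix a rational $L$ with $\delta<L<1/2$, and let $\eta=M^{-2}$ with $M\to\infty$.
Take one large job with $a_0=1-L$ and $b_0=\eta$, and $M$ small jobs whose tasks have length $\eta$.
Running all first tasks back to back, beginning with $a_0$, shows that $\Cstar\le1+o(1)$.
So a schedule with $\Cmax\le(1+\delta)\Cstar$ has $\Cmax<1+L$ for large $M$.

In such a schedule, no small job completes before the large job starts.
Also, $a_0>L$ does not fit into a delay.
So all small jobs start after $a_0$ and complete after time $1$, which gives $\Cs\ge M$.
Running the small jobs first shows that $\Copt\le ML+o(M)$.
Now let $L\to\delta$.
\end{proof}

\section{Upper bound results}\label{sec:upper}

We show that Theorem~\ref{thm:main} is tight up to its constants, even if the delays are arbitrary.
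In the proofs of this section we scale time so that $\Cstar=1$.
Then the total load and the length of every span are at most $1$.

Two tasks of lengths $x$ and $y$ overlap for a set of relative positions of measure $x+y$.
We sum this over four pairs of tasks.
If job $l$ is held fixed, then the starting times at which job $j$ collides with $l$ have measure at most
\begin{equation}\label{eq:collision}
2(a_j+b_j)+2(a_l+b_l).
\end{equation}

\begin{lemma}\label{lem:tail}
Let $\Cstar=1$, and let $q\ge1$ be an integer.
In a sum-optimal schedule, at most $(4/q)^q\min\{n,\Copt/3\}$ jobs start at or after time $3q+12$.
\end{lemma}

\begin{proof}
Let $n_i$ and $P_i$ be the number and the load of the jobs that start in $[3i,3i+3)$.
Call $i$ \emph{light} if $P_i\le1/4$.
All but at most three indices are light.

Let $i$ be light, and let $S_j\ge3i+3$.
By optimality, $j$ cannot be moved to any starting time in $[3i+1,3i+2]$.
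With such a starting time, its span would lie in $[3i+1,3i+3)$, so it could collide only with jobs that start in $[3i,3i+3)$.
By~\eqref{eq:collision}, we have $1\le2n_i(a_j+b_j)+2P_i$, and hence $1\le4n_i(a_j+b_j)$.
So every set $Y$ of jobs that start at or after $3i+3$ satisfies
\begin{equation}\label{eq:decay}
|Y|\le4n_iP(Y).
\end{equation}

Choose light indices $1\le i_1<\dots<i_q\le q+3$, and let $Y$ be the set of jobs that start at or after $3q+12$.
Applying~\eqref{eq:decay} $q$ times gives
\[
|Y|\le n_{i_1}\cdot4P_{i_2}\cdots4P_{i_q}\cdot4P(Y)\le n_{i_1}(4/q)^q .
\]
The last step is the AM--GM inequality for $q$ loads whose sum is at most $1$.
Finally, $n_{i_1}\le n$, and $3n_{i_1}\le\Copt$ because $i_1\ge1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider an instance of $(a_j,L_j,b_j)$ and an integer $q\ge1$.
\begin{enumerate}[(i)]
\item If $(q/4)^q>n$, then every sum-optimal schedule has $\Cmax\le(3q+13)\Cstar$.
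\item The instance has a $\bigl(3q+14,\,1+(4/q)^q\bigr)$-schedule.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a sum-optimal schedule, and let $Y$ be the set of jobs that start at or after $3q+12$.
All other jobs complete by $3q+13$.
In (i), the set $Y$ is empty by Lemma~\ref{lem:tail}.

For (ii), we use the composition of Stein and Wein~\cite{sw}.
Remove the jobs of $Y$, and run them from time $3q+13$ as in a schedule of minimum makespan.
They complete by $3q+14$, so each is delayed by at most $2$.
By Lemma~\ref{lem:tail}, the sum increases by at most $2|Y|\le(4/q)^q\Copt$.
\end{proof}

For six of the eight variants in~\cite[Table~1]{fg}, the effect of Theorem~\ref{thm:main} cannot occur.

\begin{proposition}\label{prop:easy}
Every sum-optimal schedule is a $(5,1)$-schedule for $(a,L_j,b)$ and its special cases.
It is a $(2,1)$-schedule for $(a_j,p_j,p_j)$, $(p_j,p_j,b_j)$ and $(p_j,p_j,p_j)$.
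\end{proposition}

\begin{proof}
No job $j$ can be moved to a starting time in $[0,S_j)$.
For $(a,L_j,b)$, the bound~\eqref{eq:collision} therefore gives $S_j\le4n(a+b)\le4$, and so $C_j\le5$.

In the other variants, $L_j\le a_j+b_j$, so the spans have total length at most~$2$.
They cover $[0,\Cmax)$, as otherwise all jobs after an uncovered interval could be shifted to the left.
\end{proof}

\section{Bi-objective approximation}\label{sec:bi}

We now derive the results stated in the introduction.

\begin{corollary}\label{cor:n}
For both $(a_j,L,b_j)$ and $(a_j,L_j,b_j)$, the smallest $\rho$ such that every instance with at most $n$ jobs has a $(\rho,1)$-schedule is $\Theta(\log n/\log\log n)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with the largest $k$ such that $k^{35k}\le n$.
Every sum-optimal schedule of that instance has $\Cmax>k-2\ge\frac{k-2}{38}\Cstar$.
For the upper bound, apply Theorem~\ref{thm:upper}(i) with the smallest $q$ such that $(q/4)^q>n$.
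Both $k$ and $q$ are $\Theta(\log n/\log\log n)$.
\end{proof}

\begin{corollary}\label{cor:rho}
We have $f_L(\rho)>1$ for every $\rho\ge1$.
As $\rho\to\infty$, both $f_L(\rho)$ and $f(\rho)$ are $1+\rho^{-\Theta(\rho)}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} with $k=\lceil38\rho\rceil+2$ gives $f_L(\rho)\ge1+k^{-35k}$.
For $\rho\ge17$, Theorem~\ref{thm:upper}(ii) with $q=\lfloor(\rho-14)/3\rfloor$ gives $f_L(\rho)\le f(\rho)\le1+(4/q)^q$.
\end{proof}

\begin{corollary}\label{cor:delta}
For $0<\delta\le1/3$, we have $f(1+\delta)=1/(1-e^{-\delta})$.
For $0<\delta<1/2$, we have $1/\delta\le f_L(1+\delta)\le1+1/\delta$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:short}(i) and~\ref{thm:shortL} with Proposition~\ref{prop:arsy}, and note that $1/(1-e^{-\delta})=1+1/(e^\delta-1)\le1+1/\delta$.
\end{proof}

Thus the Stein--Wein factor $1+1/\delta$ used in~\cite{fg} is best possible up to an additive $1$ for $\delta<1/2$, already for fixed delays.
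For large $\delta$, the true excess over $1$ is smaller than any exponential in $-\delta$, but it never vanishes.

Fischer and Gy\"orgyi choose their two factors to be equal.
For this choice, Theorem~\ref{thm:shortL} rules out every common factor below $3/2$ for fixed delays.
For arbitrary delays, Theorem~\ref{thm:short}(ii) gives $f(1.71)\ge1/0.583975>1.71$.
Table~\ref{tab:summary} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
guarantee & $(a_j,L,b_j)$ & $(a_j,L_j,b_j)$\\ \hline
best $\rho_1$ for $\rho_2=1$ & $\Theta(\log n/\log\log n)$ & $\Theta(\log n/\log\log n)$\\
best $\rho_2$ for $\rho_1=\rho\to\infty$ & $1+\rho^{-\Theta(\rho)}$ & $1+\rho^{-\Theta(\rho)}$\\
best $\rho_2$ for $\rho_1=1+\delta\in(1,4/3]$ & in $[1/\delta,\,1+1/\delta]$ & $1/(1-e^{-\delta})$\\
best $\rho_1=\rho_2$ & in $[1.5,\,1.806]$ & in $[1.71,\,1.806]$
\end{tabular}
\caption{Existence of $(\rho_1,\rho_2)$-schedules. The upper bounds in the last two rows are from~\cite{arsy,sw}.}\label{tab:summary}
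\end{table}

\section{Conclusion}\label{sec:concl}

For coupled tasks, minimizing the sum of completion times can force a makespan of $\Theta(\log n/\log\log n)$ times the optimum, and one common delay suffices for this.
We also determined the asymptotic behavior of the trade-off at both of its ends, and its exact value for arbitrary delays and makespan factors in $(1,4/3]$.
The constants in Theorem~\ref{thm:main} are not optimized, and the instances are very large.
Our upper bounds start from optimal schedules, so we do not claim that they can be attained in polynomial time.

Several questions remain open.
We do not know $f(\rho)$ exactly for $\rho>4/3$, nor the best common factor in either column of Table~\ref{tab:summary}.
Among the eight variants of~\cite{fg}, only $(p_j,L,p_j)$ is covered by neither Theorem~\ref{thm:main} nor Proposition~\ref{prop:easy}.
Our level jobs have two equal tasks, but our base jobs rely on unequal ones.
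It would be interesting to know whether this variant always has an $(O(1),1)$-schedule.

\end{document}
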